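# Hidden staircases: gradient descent can need arbitrary depth to learn a single neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Superpolynomial separations between deep and shallow trained networks have so far come from approximation: the shallow network fails because it cannot express the target. We show that depth can also be necessary for optimization alone.

We construct targets on the hypercube that depend on $P$ coordinates and lie within any prescribed inverse-polynomial distance of a single neuron. One of them is a merged-staircase function that a three-layer ReLU network learns by layer-wise SGD in polynomial time. Every noisy gradient method on a two-layer network needs resources $e^{\Omega(P)}$ to learn it, whatever the initialization and update rule. For networks with quadratic inner layers, the separation holds between *any* two consecutive depths, and the deeper network is trained by plain SGD on all layers with one constant step size. The results also hold when the labels are exactly those of a single neuron and the inputs are nearly uniform. A converse shows that one of these two perturbations is unavoidable.

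## 1 Introduction

Staircase structure explains how gradient descent finds a high-degree feature: easier terms of the target lead the weights towards it. Abbe, Boix-Adserà and Misiakiewicz [ABM22] showed that this essentially determines which functions of a fixed number $P$ of coordinates a two-layer mean-field network learns from $O(d)$ samples. Their condition, the merged-staircase property (MSP), asks that the monomials can be ordered so that each brings at most one new coordinate. For growing $P$, they conjectured that two layers incur a cost exponential in $P$ and that depth is needed to remove it.

The two standard lower-bound methods do not reach the optimization content of this conjecture. Approximation bounds say nothing once a small two-layer network fits the target. Statistical query bounds apply to all depths at once. This leaves the following question:

> *If a shallow network can represent a target and a deep network can learn it, can the shallow network learn it too?*

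We show that the answer is no, even when the shallow representation is one neuron. As a motivating example, take $u\in\{\pm1\}^{2m}$ and $z\in\{\pm1\}^{m+1}$. Put $Q=\sum_{i\le m}u_{2i-1}u_{2i}$ and $\chi=\prod_i z_i$, and for a small $\delta$ let

$$h^\circ(u,z)=\chi+\delta\cos\Big(\frac{\pi Q}{4}\Big)\sum_i z_i+\delta^{8}Q+\delta^{20}\sum_{i\le m} u_{2i-1}.\tag{1}$$

The parity $\chi$ is one sine neuron, or a sum of $O(P)$ ReLU neurons. The difficulty is to locate the coordinates $z$ among the $d$ inputs.

The small terms form a staircase that leads to these coordinates, and $h^\circ$ satisfies the MSP. Its steps are of polynomial size: in the order $u_1,\dots,u_{2m},z_1,\dots,z_{m+1}$, the monomials ending at any given coordinate have squared Fourier mass at least $\delta^{40}$. However, the step that reveals $z$ is multiplied by $\cos(\pi Q/4)$, which is almost orthogonal to every gradient of a two-layer network. A three-layer network can build $Q$, use it to find $z$, and then discard it. We call such a target a **hidden staircase**.

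### 1.1 Summary of main results

**(1) Shallow networks cannot climb hidden staircases.** Suppose the size, weights, running time and inverse gradient noise are at most $e^{cP}$. Then no gradient method on the shallow network achieves more than exponentially small correlation with $\chi$ (Theorem 1).

**(2) Three ReLU layers can.** A fully connected three-layer ReLU network with i.i.d. initialization learns (1) in polynomial time (Theorem 2).

**(3) Every further layer helps.** Consider networks with quadratic inner layers. For each $\ell\ge2$ there is a target, again close to one neuron, that is exponentially hard at depth $\ell$ and is learned at depth $\ell+1$ by plain SGD (Theorem 3).

**(4) The perturbation is necessary.** For a fixed input distribution and exactly representable targets, shallow gradients can simulate the gradients of any network (Proposition 5).

The scope of these results is limited in three ways. The lower bound assumes gradient noise, although this noise may be exponentially small. Beyond depth two, it uses the fact that the inner activations are polynomial. Finally, we establish the need for depth on one family of merged staircases, and we do not decide the conjecture of [ABM22] for vanilla staircases.

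Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 gives the converse. The remaining proofs are in the appendices.

### 1.2 Further related literature

Depth separations in which the deep network is provably trained appear in [SL22, RZG23, NDL23, DPZK25] and, for hierarchical staircases at logarithmic depth, in [RWL26]. To our knowledge, the superpolynomial lower bounds in this line of work are all inapproximability statements. The papers [MS19, MYSS21] relate learnability by deep networks to approximability by shallow ones. Depth can act as a preconditioner in linear networks [ACH18], but there the shallow problem is already convex. For *weak* learning on the hypercube, [AB22] show that depth two is as powerful as any depth. Our results show that this fails for learning to small error, even on targets that two layers can fit.

Several of our ingredients are borrowed.

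- Leaking the support of a parity through the data was used in [DM20, MKAS21] to separate networks from kernels. What is new here is a leak that can be read only above a given depth.
- The correlation bound is the Cauchy–Schwarz argument of [BNS92], applied to polynomials as in [HG91, VW08].
- The comparison with a target-independent run follows [BFJ+94, AS20].
- In Theorem 2, the step on the middle layer follows [NDL23], and the large step with weight decay follows [DM20, DLS22].
- Proposition 5 is a weak regularity argument [FK99, TTV09].

## 2 Gradient learning at depth $\ell$

Inner products and $L^2$ norms refer to the uniform measure on $\{\pm1\}^d$. Constants $c,C>0$ depend only on $\ell$. Throughout, $P$ is sufficiently large and

$$d\ge 2P,\qquad 0<\varepsilon\le 1/100,\qquad d/\varepsilon\le e^{cP}.\tag{2}$$

**Data.** Let $h(u,z)$ be a function of $P$ bits with $\|h-\chi\|_\infty\le\varepsilon$ and $\langle h,\chi\rangle=1$, where $\chi=\prod_i z_i$. An unknown embedding places $(u,z)$ at distinct coordinates of $x\in\{\pm1\}^d$. Let $f_*(x)=h(u,z)$, and let $S\subseteq[d]$ be the location of $z$. Every theorem below holds in both of the following models.

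- **(U)** The input $x$ is uniform and $y=f_*(x)$.
- **(R)** The input $x$ has density $\chi f_*\in[1-\varepsilon,1+\varepsilon]$ and $y=\chi(x)$.

Model (R) is noiseless and realizable by one neuron. Write $\omega$ for the input density. In both models the risk $R(\theta)=\frac12\mathbb E(y-\hat f(x;\theta))^2$ satisfies

$$\nabla R=\langle \omega\hat f-f_*,\nabla_\theta\hat f\rangle .\tag{3}$$

**Networks.** A network of depth $\ell\ge2$ computes

$$\hat f(x;\theta)=\sum_j a_j\,\sigma(p_j(x)).$$

Here the $p_j$ are affine functions of the output of $\ell-2$ hidden layers with quadratic activation. Thus $\deg p_j\le D:=2^{\ell-2}$. For $\ell=2$ this is a general two-layer network.

**Definition 1.** A *gradient method of depth $\ell$ and budget $B$* makes at most $B$ steps. At each step it chooses $\theta$ by an arbitrary randomized rule based on the past, and it receives $\nabla R(\theta)+\mathsf N(0,\tau^2\mathbf I)$, where $\tau\ge1/B$. At the end it outputs any function. We require that:

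- the numbers of neurons and parameters are at most $B$;
- the $a_j$, and all partial derivatives of $a_j$ and $p_j(x)$ in $\theta$, are bounded by $B$;
- $\sigma$ and $\sigma'$ have supremum norm and total variation at most $B$ on an interval containing all pre-activations.

This covers arbitrary initializations and schedules, momentum, weight decay and adaptive optimizers.

**Definition 2.** A training procedure *learns with tolerance $\tau$* if the following holds for every embedding, with probability at least $9/10$ over the initialization. However each gradient coordinate is perturbed by at most $\tau$ at each step, the final network satisfies $\|\hat f-\chi\|_2^2\le\varepsilon$.

In our upper bounds, $1/\tau$ and all per-sample gradients are polynomially bounded. By Hoeffding's inequality, they therefore apply to one-pass batch-SGD with polynomial batch size. They also apply in the noise model of Definition 1.

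## 3 Hidden staircases and the lower bound

Split $u\in\{\pm1\}^{2Dm}$ into $m$ blocks of size $2D$. Let $\xi_i$ be the product of the $i$-th block, and set

$$Q=\sum_{i\le m}\xi_i,\qquad \lambda_D=\pi/2^{D+1}.$$

**Definition 3.** Let $z\in\{\pm1\}^k$ with $m\le k\le4Dm$. A *hidden staircase of order $D$* is a function

$$h(u,z)=g_0(u)+\cos(\lambda_DQ)\,g_1(z)+g_2(u)\,\chi(z)\tag{4}$$

with $\|g_i\|_\infty\le2$, $\|h-\chi\|_\infty\le\varepsilon$ and $\langle h,\chi\rangle=1$.

**Theorem 1.** *Let $h$ be a hidden staircase of order $D=2^{\ell-2}$, embedded uniformly at random. For every gradient method of depth $\ell$ and budget $B\le e^{cP}$, the output $\hat f$ satisfies*

$$\|\hat f-\chi\|_2^2\ge1-e^{-cP}$$

*with probability at least $1-e^{-cP}$. This holds even if the method knows $h$ and the location of $u$.*

The three terms in (4) are useless to the method for different reasons. The first does not depend on $S$. The second is almost orthogonal to every gradient of a depth-$\ell$ network. The third is a multiple of an unknown parity. The proof is in Appendix A, which also treats large mini-batches.

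## 4 One more layer is sufficient

From now on $m$ is a multiple of $4$.

**ReLU networks.** With $\delta=\varepsilon/d$, the function (1) is a hidden staircase of order $1$. Consider the network

$$\hat f(x)=\frac1M\sum_{i\le M}a_i\,\mathrm{relu}\Big(b_i+\frac1N\sum_{j\le N}V_{ij}\,\mathrm{relu}\langle w_j,x\rangle\Big).$$

Initialize $V=0$ and, independently, $w_j\sim\mathsf N(0,\mathbf I/d)$, $b_i\sim\mathrm{Unif}[0,1]$ and $a_i\sim\mathrm{Unif}\{\pm a_0\}$. Train with one gradient step on $V$, then one step on $w$ with weight decay, and then gradient descent on $a$.

**Theorem 2.** *This procedure learns $h^\circ$ with tolerance $\tau$, where the widths, the step sizes, the number of steps, $1/a_0$ and $1/\tau$ are at most $(d/\varepsilon)^C$.*

**Every depth, with plain SGD.** Fix $\ell\ge2$ and put $r=2^D$, so that $r\lambda_D=\pi/2$. Let $z$ consist of $m'=m+1$ blocks of size $2D$, with products $\xi'_i$, and let $Q'=\sum_i\xi_i'$. Since $m'\equiv1\pmod 4$, we have $\chi=\sin(\pi Q'/2)$. Define

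$$\rho=\frac{\mathbb 1\{|Q|=r\}}{\mathbb P(|Q|=r)},\qquad \rho'=\frac{\mathbb 1\{|Q'|=1\}}{\mathbb P(|Q'|=1)},$$

$$h_\ell=\beta_1\,\rho\,\mathrm{sgn}(Q)+\beta_2\cos(\lambda_DQ)\,\rho'Q'+\beta_3\,\rho\,\chi+\beta_4\,\chi,\tag{5}$$

where

$$\beta_1=\varepsilon/m^3,\quad\beta_2=\varepsilon/m^2,\quad\beta_3=\varepsilon/m,\quad\beta_4=1-\beta_3-\beta_2\cos^m\lambda_D.$$

The choice of $\beta_4$ gives $\langle h_\ell,\chi\rangle=1$. Since $\rho,\rho'\le C\sqrt m$, the function $h_\ell$ is a hidden staircase of order $D$.

The learner has $\ell-1$ layers of width $N$ with activation $q(t)=t+t^2$, followed by one sine neuron. Its depth is $\ell+1$:

$$\phi^0=\frac{x}{\sqrt d},\qquad \phi^i=\frac{q(W^i\phi^{i-1})}{\sqrt N},\qquad p=\langle v,\phi^{\ell-1}\rangle,\qquad \hat f=\alpha\,a\sin p .\tag{6}$$

Here $\alpha$ is a fixed scale. Initially the $W^i$ have i.i.d. standard Gaussian entries, $v=0$ and $a=1$.

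**Theorem 3.** *Gradient descent on all of $(W,v,a)$ simultaneously, with one constant step size $\eta$ and no regularization, learns $h_\ell$ with tolerance $\tau$. Here $N$, $1/\alpha$, $1/\eta$, $1/\tau$ and the number of steps are at most $(d/\varepsilon)^C$. In fact, the final network satisfies $\|\hat f-\chi\|_\infty\le4\varepsilon$.*

Combining these results with Theorem 1 gives the separation.

**Corollary 4.** *Let $d=2P$ and let $\varepsilon$ be any inverse polynomial in $P$.*

- *The merged staircase $h^\circ$ is learned with $\mathrm{poly}(P)$ resources by a three-layer ReLU network, and requires budget $e^{\Omega(P)}$ with two layers.*
- *For every $\ell\ge2$, the function $h_\ell$ is learned with $\mathrm{poly}(P)$ resources at depth $\ell+1$, and requires budget $e^{\Omega(P)}$ at depth $\ell$.*

*A single neuron fits these problems within $\varepsilon$ in model (U), and exactly in model (R).*

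**Proof ideas.** In Theorem 2, the first step makes the second hidden layer compute $\pm Q$. Backpropagation through its gates then exposes the middle term of (1), so that every first-layer gradient points along the indicator vector of $S$. After the second step, the network is essentially a function of $\sum_i z_i$, and the output layer fits the parity.

In Theorem 3, the wide layers move very little. Their role is to let $p$ range over all polynomials of degree $2D$. Along the trajectory, $p\approx\lambda Q+\mu Q'$, and $(\lambda,\mu)$ travels around three sides of a rectangle:

| Terms of (5) | Motion of $(\lambda,\mu)$ |
|---|---|
| $\beta_1$ | from $(0,0)$ to $(\lambda_D,0)$ |
| $\beta_2$ | from $(\lambda_D,0)$ to $(\lambda_D,\pi/2)$ |
| $\beta_3,\beta_4$ | from $(\lambda_D,\pi/2)$ to $(0,\pi/2)$ |

A two-layer network can represent the neuron at both ends of this path, but no network of depth $\ell$ can see its middle. The main work is to show that there are no spurious critical points along the way and that no transversal direction is unstable. This controls the errors for a polynomially long time, where Grönwall's inequality would give an exponential bound.

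## 5 The perturbation cannot be removed

Model (U) perturbs the labels and model (R) perturbs the inputs. A lower bound against arbitrary update rules needs one of the two.

**Proposition 5.** *Fix an input distribution, and let $\mathcal G=-\mathcal G$ be a set of neurons of $L^2$ norm at most $1$. For every $\varphi$ with $\|\varphi\|_2\le1$ and all $\tau,B>0$, there are $g_1,\dots,g_n\in\mathcal G$ with $n\le B^2/\tau^2$ such that*

$$\Big|\langle f,\varphi\rangle-\frac\tau B\sum_{j\le n}\langle f,g_j\rangle\Big|\le\tau+\varepsilon$$

*for every $f$ within $L^2$ distance $\varepsilon\ge 0$ of $B\cdot\mathrm{conv}(\mathcal G)$.*

*Proof.* Start from $\varphi_0=\varphi$. While some $g\in\mathcal G$ has $\langle\varphi_j,g\rangle>\tau/B$, set $\varphi_{j+1}=\varphi_j-(\tau/B)g$. Each such step lowers the squared norm by at least $\tau^2/B^2$. The process therefore stops at some $n\le B^2/\tau^2$, with $\|\varphi_n\|_2\le1$. The stopping condition gives $|\langle f,\varphi_n\rangle|\le\tau+\varepsilon$. ∎

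By (3), the unknown part of a gradient coordinate of *any* network has the form $\langle f_*,\varphi\rangle$. On the other hand, $-\langle f_*,g_j\rangle$ is the gradient of a shallow network in its output weight $a_j$, at $a=0$. So if $\varepsilon=0$, a shallow gradient method can reproduce the gradients of a deep one with polynomial overhead in its budget. The update rule that does so need not be efficiently computable.

## 6 Conclusion and future directions

The depth needed to learn a function is not determined by the depth needed to fit it. The network must also be able to see the intermediate steps of the staircase. These steps can be more complex than the function they lead to, while contributing almost nothing to the risk.

Three questions remain open. The first is whether a particular rule, such as gradient flow from a Gaussian initialization, needs depth on staircases with polynomially many monomials. By Proposition 5, a proof would have to use properties of that rule. The second is whether the lower bound holds for standard small-batch SGD without added noise. The third is whether the full hierarchy holds for ReLU networks. Our method would need correlation bounds against deeper threshold networks, and such bounds meet known barriers in circuit complexity [VS20].

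## A Hidden staircases are not learnable at depth $\ell$: Proof of Theorem 1

For $\varphi:\{\pm1\}^d\to\mathbb C$, define

$$\|\varphi\|_{(D)}=\inf\Big\{\sum_j|c_j|:\ \varphi=\sum_jc_je^{\mathrm ip_j},\ \ p_j\text{ real},\ \deg p_j\le D\Big\}.$$

This norm is submultiplicative and dominates $\|\varphi\|_\infty$. Every monomial has norm $1$, because $x_i=e^{\mathrm i\pi(1-x_i)/2}$. Let $n_D\le(d+1)^D$ be the number of monomials of degree at most $D$.

**Lemma 6.** *Let $\deg p\le D$, and let $\sigma$ have supremum norm and total variation at most $B$ on an interval containing the range of $p$. Then $\|\sigma\circ p\|_{(D)}\le CBn_D^2$.*

*Proof.* Let $t_1<t_2<\cdots$ be the values of $p$. Then

$$\sigma\circ p=\sigma(t_1)+\sum_{j\ge2}\big(\sigma(t_j)-\sigma(t_{j-1})\big)\mathbb 1\{p\ge t_j\},$$

so it suffices to bound the norm of $\mathbb 1\{p\ge t\}$.

Consider the polynomials $\tilde p$ of degree at most $D$ with $\tilde p\ge1$ on $\{p\ge t\}$ and $\tilde p\le-1$ elsewhere. They form a nonempty polyhedron whose constraint matrix has entries $\pm1$ and full column rank. Applying Cramer's rule at a vertex and clearing the denominator gives such a $\tilde p$ with integer coefficients of size at most $n_D!$.

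Hence $\mathbb 1\{p\ge t\}$ is the indicator that $\tilde p$ lies in an interval modulo $n=2n_D\,n_D!+1$. The discrete Fourier coefficient of an interval at frequency $j\ne0$ has size at most $1/(2\min(j,n-j))$. The norm is therefore at most $2+\log n\le Cn_D^2$. ∎

**Lemma 7.** *For every real polynomial $p(u)$ of degree at most $D$,*

$$\big|\mathbb E\,e^{\pm\mathrm i\lambda_DQ+\mathrm ip}\big|\le\exp(-m/2^{2D+1}).$$

*Proof.* Condition on all but $D+1$ coordinates in each block. Arrange the remaining coordinates as $u_i^j$, with $i\le m$ and $0\le j\le D$, so that $Q=\sum_i\pm\prod_ju_i^j$. Each monomial of $p$ misses some column $u^j$. Thus $e^{\mathrm ip}=\prod_jE_j$, where $|E_j|=1$ and $E_j$ does not depend on column $j$.

Apply Cauchy–Schwarz once for each column. The $j$-th application removes $E_j$ and introduces an independent copy $\tilde u^j$. We obtain

$$\big|\mathbb E\,e^{\pm\mathrm i\lambda_DQ+\mathrm ip}\big|^{2^{D+1}}\le\prod_{i\le m}\mathbb E\exp\Big(\pm\mathrm i\lambda_D\prod_{j=0}^D(u_i^j-\tilde u_i^j)\Big).$$

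The product inside the exponential equals $\pm2^{D+1}$ with probability $2^{-D-1}$ and vanishes otherwise. Since $2^{D+1}\lambda_D=\pi$, each expectation equals $1-2^{-D}$. ∎

*Proof of Theorem 1.* Condition on the location of $u$. By (2), the set $S$ is uniform over at least $\binom{2k}k\ge2^k$ possibilities.

A derivative $\partial p_j$ in a parameter is a polynomial of degree at most $D$ bounded by $B$, so $\|\partial p_j\|_{(D)}\le Bn_D$. By Lemma 6 and submultiplicativity, each function $\varphi\in\{\partial\hat f,\ \hat f\,\partial\hat f\}$ satisfies $\|\varphi\|_{(D)}\le(Bd)^C$. For such a $\varphi$ and any $g$ bounded by $2$,

$$\big|\langle\cos(\lambda_DQ)g(z),\varphi\rangle\big|\le2(Bd)^Ce^{-m/2^{2D+1}},\qquad \mathbb E_S\langle g(u)\chi,\varphi\rangle^2\le4(Bd)^{2C}2^{-k}.\tag{7}$$

The first bound is Lemma 7, applied after conditioning on the coordinates outside $u$. The second is Parseval's identity for $g\varphi$.

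In model (R) the input density is

$$\omega=g_2(u)+\cos(\lambda_DQ)\,\chi g_1(z)+g_0(u)\chi.$$

Put $\omega_0=1$ in model (U) and $\omega_0=g_2$ in model (R). The reference gradient

$$G_0(\theta)=\langle\omega_0\hat f-g_0,\nabla\hat f\rangle$$

does not depend on the location of $z$. By (3) and (7), for each admissible $\theta$,

$$\mathbb E\|\nabla R(\theta)-G_0(\theta)\|^2\le(Bd)^Ce^{-c_1P},$$

where the expectation is over the embedding and $c_1>0$ depends only on $D$.

Now run the method with $G_0$ in place of $\nabla R$. In this reference run, the iterates are independent of the location of $z$. Compare the joint laws of the embedding and the transcript in the two runs. The chain rule for relative entropy gives

$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le\frac B{2\tau^2}(Bd)^Ce^{-c_1P}\le e^{-c_1P/2},$$

provided the constant $c$ in the hypotheses is small enough.

In the reference run, the output $\hat f$ is independent of $S$. By Parseval's identity and Markov's inequality, $\langle\hat f,\chi\rangle^2\le2^{-k/2}\|\hat f\|_2^2$ with probability at least $1-2^{-k/2}$. On this event $\|\hat f-\chi\|_2^2\ge1-2^{-k/2}$. Pinsker's inequality transfers the conclusion to the true run. ∎

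**Remark.** Suppose the population gradient is replaced by an average over a fresh batch of size $b$ before the noise is added. Per-sample gradients are bounded by $B^C$. By convexity of relative entropy, the transcript is then within divergence $B^{C}/b$ of the original one. For batches of size at least a suitable power of $B$, Theorem 1 therefore holds with an extra failure probability of $1/B$.

## B Three-layer ReLU networks learn $h^\circ$: Proof of Theorem 2

Put $k=m+1$, $s=\sum_iz_i$, $L=\sum_iu_{2i-1}$ and $M=\lceil\delta^{-5}\rceil$. Write $a_i=a_0\zeta_i$ at initialization, with $\zeta_i=\pm1$.

Call a quantity *negligible* if it can be made smaller than any prescribed power of $\delta$ by taking $N$, $1/a_0$ and $1/\tau$, in this order, to be large powers of $1/\delta$, and then taking $c$ in (2) small. In particular, $2^{-m/2}$ is negligible. During the first two steps $|\hat f|\le a_0(m+2)$. The term $\omega\hat f$ in (3) and the gradient errors therefore have negligible effect on these steps.

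**Step 1. The middle layer computes $Q$.** Let $K$ be the operator with kernel $\mathbb E_w[\mathrm{relu}\langle w,x\rangle\,\mathrm{relu}\langle w,x'\rangle]$. With $t=\langle x,x'\rangle/d$, this kernel is $t/4$ plus an even power series with nonnegative coefficients. The coefficient of $t^2$ is $1/(4\pi)$. Hence $K$ has eigenvalue $\kappa_1=1/(4d)$ in degree one, eigenvalue $\kappa_2\ge1/(2\pi d^2)$ in degree two, and eigenvalue zero in odd degrees at least three.

The even part of $f_*$ is $\delta^8Q$, and $\mathbb E\cos(\pi Q/4)=2^{-m/2}$. Therefore

$$Kf_*=\kappa_2\delta^8Q+\kappa_1\big(\delta^{20}L+\delta2^{-m/2}s\big).$$

Let $c_j=\langle f_*,\mathrm{relu}\langle w_j,\cdot\rangle\rangle$. All second-layer neurons are active at initialization. So the step size $MN/(a_0\kappa_2\delta^8)$ gives

$$V_{ij}=\zeta_ic_j/(\kappa_2\delta^8)$$

up to a negligible error.

By Bernstein's inequality and a union bound over $x$, with probability $1-o(1)$ the average $N^{-1}\sum_jc_j\,\mathrm{relu}\langle w_j,x\rangle$ differs negligibly from $Kf_*(x)$ for all $x$. The pre-activation of neuron $i$ is then $b_i+\zeta_iQ+O(\delta^{10})$, uniformly in $x$. With probability at least $1-M\delta^9$, all $b_i$ exceed $\delta^9$. Since $Q$ is an even integer, neuron $i$ is active exactly when $\zeta_iQ\ge0$.

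**Step 2. The first layer finds $S$.** Take the weight decay equal to the inverse step size, so that the old weights are erased. Up to a negligible error, the new $w_j$ is a fixed positive multiple of

$$c_j\cdot\frac1M\sum_i\mathbb E\big[f_*\,\mathbb 1\{\zeta_iQ\ge0\}\,\mathbb 1\{\langle w_j,x\rangle>0\}\,x\big],$$

where the expectation is over uniform $x$.

The first two terms of (1) are odd in $x$, while $Q$ is even. For these terms, the symmetry $x\mapsto-x$ replaces the last indicator by $1/2$. Their contribution to the expectation is then exactly $\frac12\delta\gamma\mathbf 1_S$, where

$$\gamma=\mathbb E\big[\cos(\pi Q/4)\mathbb 1\{\pm Q\ge0\}\big]=\tfrac12\big(2^{-m/2}+\mathbb P(Q=0)\big)\ge\frac1{4\sqrt m}.$$

By Bessel's inequality, the last two terms of (1) contribute a vector of norm at most $2\delta^8\sqrt m$. Thus, up to a negligible error,

$$w_j=\Gamma c_j(\mathbf 1_S+e_j),\qquad \|e_j\|\le\delta^5,$$

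where $\Gamma>0$ is set by the step size.

The law of $c_j$ is symmetric. Indeed, negating the initial $w_j$ on $S$ and on the coordinates $u_{2i-1}$ negates $c_j$. Also $\mathbb Ec_j^2=\langle f_*,Kf_*\rangle\ge\kappa_2\delta^{16}$. Now

$$c_j\,\mathrm{relu}(c_js)=\tfrac12\big(c_j^2s+c_j|c_j||s|\big),$$

so with probability $1-o(1)$ its average over $j$ differs negligibly from $\frac12\mathbb E[c_j^2]\,s$. Choose $\Gamma=\kappa_2\delta^8/(k\,\mathbb Ec_j^2)$. Since relu is $1$-Lipschitz, the pre-activation of neuron $i$ is now within $\delta^5$ in $L^2$ of

$$b_i+\zeta_it,\qquad t=s/(2k)\in[-\tfrac12,\tfrac12].$$

**Step 3. The output layer fits the parity.** We have $\chi=g(t)$ with $g(t)=\sin(\pi kt)$. For $b\le1/2$, set $A(\zeta,b)=2g''(-\zeta b)$. On $[-\frac12,\frac12]$, the function

$$t\mapsto\mathbb E_{\zeta,b}\big[A(\zeta,b)\,\mathrm{relu}(b+\zeta t)\,\mathbb 1\{b\le1/2\}\big]$$

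has second derivative $g''$. It therefore differs from $g$ by an affine function with coefficients $O(k^2)$. Neurons with $b>1/2$ compute $b+\zeta t$, so two constant values $A(\pm1,b)=O(k^2)$ on this range remove the difference.

The vector $a_i^*=A(\zeta_i,b_i)$ has $\|a^*\|^2=O(Mk^4)$. By Markov's inequality, with probability at least $0.99$ it fits $\chi$ with squared error $O(k^4/M+k^4\delta^{10})\le\varepsilon/100$.

As a function of $a$, the risk is a convex quadratic whose Hessian has norm at most $4/M$. After $n$ exact gradient steps of size $M/4$, the risk is at most $R(a^*)+O(k^4/n)$. Take $n=M$. These steps are nonexpansive, so the gradient errors change the final iterate by at most $nM^{3/2}\tau$, which is negligible. Finally, $\|f_*-\chi\|_\infty\le\varepsilon$ and $|\omega-1|\le\varepsilon$, so the triangle inequality gives $\|\hat f-\chi\|_2^2\le\varepsilon$ in both models. ∎

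## C Plain SGD learns $h_\ell$ at depth $\ell+1$: Proof of Theorem 3

**Choice of hyperparameters.** Let $T=(d/\varepsilon)^{C_0}$ for a large constant $C_0$, and take

$$\alpha=T^{-7},\qquad \eta=\alpha^3,\qquad n_*=\Big\lfloor\frac{\log(1/(2\varepsilon))}{\alpha^2\eta}\Big\rfloor\ \text{ steps}.$$

Let $N$ be a sufficiently large power of $T$, and let $\tau=N^{-2}$.

We write $\iota$ for any quantity of size $O(e^{-c_0m})$, where $c_0>0$ depends only on $\ell$. Taking $c$ in (2) small ensures $|\iota|\le T^{-6}$.

### C.1 Reduction to a dynamics on polynomials

Define $\kappa^{(0)}(t)=t$ and

$$\kappa^{(i)}=\kappa^{(i-1)}(1)^2+\kappa^{(i-1)}+2\big(\kappa^{(i-1)}\big)^2.$$

Then $\kappa=\kappa^{(\ell-1)}$ has degree $2D$, and all its coefficients are at least $1$.

Let $K$ be the operator with kernel $\kappa(\langle x,x'\rangle/d)$. Its range is the space $\mathcal P$ of polynomials of degree at most $2D$. The monomials in $\mathcal P$ are eigenfunctions of $K$. Their eigenvalues depend only on the degree and lie in $[d^{-2D},C]$. Equip $\mathcal P$ with the norm $\|p\|_K^2=\langle p,K^{-1}p\rangle$, so that

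$$\|p\|_\infty\le C\|p\|_K,\qquad \|p\|_K\le d^D\|p\|_2 .$$

Write $A=\alpha a$. The next lemma is a standard wide-network estimate [DFS16, JGH18].

**Lemma 8.** *With probability at least $0.99$ over the initialization, the following holds for $n<n_*$, as long as $\alpha/2\le A\le1$ has held up to step $n$:*

$$p_{n+1}=p_n+\eta A_n\Big(K\big[(f_*-\omega A_n\sin p_n)\cos p_n\big]+e_n\Big),\tag{8}$$

$$A_{n+1}=A_n+\alpha^2\eta\big(\langle f_*-\omega A_n\sin p_n,\sin p_n\rangle+e'_n\big),\tag{9}$$

*where $\|e_n\|_K\le\eta$ and $|e_n'|\le\eta$.*

*Proof.* Let $\Lambda=C\sqrt{d+\log N}$ and $\phi=\phi^{\ell-1}$. Given the earlier layers, the initial pre-activations of a layer are Gaussian and independent across neurons. For centered jointly Gaussian $G,G'$ with variances $s,s'$ and covariance $t$,

$$\mathbb E\,q(G)q(G')=ss'+t+2t^2.$$

Truncate the pre-activations at $\Lambda$, apply Hoeffding's inequality, and take a union bound over pairs of inputs. By induction on the layer, the following hold with probability at least $0.99$:

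- all initial pre-activations are at most $\Lambda$ in absolute value;
- $\|W^i\|_{\rm op}\le3\sqrt N$ for every $i$;
- for all $x,x'$ and $i$,

$$\big|\langle\phi^i(x),\phi^i(x')\rangle-\kappa^{(i)}(\langle x,x'\rangle/d)\big|\le\Lambda^C/\sqrt N.\tag{10}$$

Now compare two choices of $W$ within Frobenius distance $1$ of the initialization. The pre-activation vectors of layer $i$ differ by at most $\|\Delta W^i\|\|\phi^{i-1}\|+4\sqrt N\|\Delta\phi^{i-1}\|$. Moreover, $q$ is $(1+2t)$-Lipschitz on $[-t,t]$. Another induction shows that, on this ball, all pre-activations are at most $\Lambda^C$ and $\phi(x)$ is $(\Lambda^C/\sqrt N)$-Lipschitz in $W$. In particular, (10) persists there. For large $N$ we have $\Lambda^C/\sqrt N\le N^{-1/3}$.

Put $T'=\eta n_*$. Each step moves $v$ by at most $C\eta$, so $\|v\|\le CT'$. Each step therefore moves $W$ by at most $C\eta T'N^{-1/3}$, including the gradient error, and $W$ stays in the ball. Finally,

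$$p_{n+1}-p_n=\langle v_{n+1}-v_n,\phi_n\rangle+\langle v_{n+1},\phi_{n+1}-\phi_n\rangle.$$

By (3) and (10), this is (8) with $e_n\in\mathcal P$ and $\|e_n\|_\infty\le C\alpha^{-1}T'^2N^{-1/3}$. For large $N$ this gives $\|e_n\|_K\le\eta$. Equation (9) follows directly from (3), with $|e_n'|\le\tau/\alpha$. ∎

While $A$ is small, (8) is approximately gradient ascent on

$$\Phi(p)=\langle f_*,\sin p\rangle,\qquad \nabla\Phi(p)=K[f_*\cos p].$$

From here on, gradients, distances and projections refer to $\|\cdot\|_K$. In this norm, the first three derivatives of $\Phi$ are bounded by $C$.

### C.2 The landscape on the rectangle

Let $\mathcal V=\{\lambda Q+\mu Q'\}$. This plane lies in an eigenspace of $K$, and $Q\perp Q'$. By independence of the block products,

$$\Phi(\lambda,\mu)=\sum_{i=1}^4\Phi_i,\qquad \Phi_i=\beta_iF_i(\lambda)G_i(\mu),$$

with the following factors:

| $i$ | $F_i(\lambda)$ | $G_i(\mu)$ |
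|---|---|---|
| 1 | $\sin r\lambda$ | $\cos^{m'}\mu$ |
| 2 | $\frac12\cos^m(\lambda-\lambda_D)+\frac12\cos^m(\lambda+\lambda_D)$ | $\sin\mu$ |
| 3 | $\cos r\lambda$ | $\sin^{m'}\mu$ |
| 4 | $\cos^m\lambda$ | $\sin^{m'}\mu$ |

All factors are nonnegative on the rectangle $\mathcal R=[0,\lambda_D]\times[0,\pi/2]$. We will use these elementary facts on $\mathcal R$:

- The second summand of $F_2$ and its first two derivatives are $\iota$. The same is true of $F_2$ itself when $\lambda\le\lambda_D/2$.
- $F_2\ge1/3$ when $\lambda_D-\lambda\le1/m$.
- $|F_2'|\le\sqrt m$ and $|G_1'|\le\sqrt{m'}$.

**Lemma 9.** *Let $T^{-1}\le\gamma\le\beta_1/(4m)$. Suppose that $(\lambda,\mu)\in\mathcal R$ satisfies $\Phi\ge\beta_1/2$ and $|\partial_\lambda\Phi|,|\partial_\mu\Phi|\le\gamma$. Then $\lambda\le4\gamma/\beta_1$ and $\pi/2-\mu\le4\gamma/\beta_1$.*

*Proof.* Suppose first that $\mu\le\pi/4$. Then $\Phi_3$, $\Phi_4$ and their derivatives are $\iota$. Using $\tan t\ge t$, we have $F_i'\ge(\lambda_D-\lambda)F_i+\iota$ for $i=1,2$. Hence

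$$\partial_\lambda\Phi\ge(\lambda_D-\lambda)\Phi+\iota,$$

which gives $\lambda_D-\lambda\le4\gamma/\beta_1\le1/m$. But then $\partial_\mu\Phi\ge\beta_2/5-\beta_1\sqrt{m'}>\gamma$, a contradiction.

So $\mu>\pi/4$, and $\Phi_1$ and its derivatives are $\iota$. Now

$$\partial_\mu\Phi\ge\cot\mu\cdot\Phi+\iota,$$

which gives $\pi/2-\mu\le4\gamma/\beta_1\le1/m$. Consequently $\sin^{m'}\mu\ge1/2$, and

$$-\partial_\lambda\Phi\ge\beta_3\sin r\lambda-\beta_2|F_2'|+\iota .$$

If $\lambda\ge\lambda_D/2$, the right side is at least $\beta_2(m/\sqrt2-\sqrt m)+\iota>\gamma$. So $\lambda<\lambda_D/2$, and $F_2'=\iota$. It follows that $\beta_3\lambda\le\beta_3\sin r\lambda\le2\gamma$. ∎

### C.3 The rectangle does not repel

Let $\mathcal R_0=[0,\lambda_D]\times\{0\}$ be the bottom edge of $\mathcal R$.

**Lemma 10.** *Let $\mathcal C\in\{\mathcal R_0,\mathcal R\}$ and $p\in\mathcal P$. Let $\bar p=\lambda Q+\mu Q'$ be the point of $\mathcal C$ nearest to $p$, and suppose that $\Delta=p-\bar p$ has $\|\Delta\|_K\le1$. Assume that either*

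*(a) $\mathcal C=\mathcal R_0$ and $\lambda\le\lambda_D/2$, or*

*(b) $\mathcal C=\mathcal R$ and $\Phi(\bar p)\ge\beta_1/2$.*

*Then $\langle\nabla\Phi(p),\Delta\rangle_K\le C\|\Delta\|_K^3+\iota$.*

*Proof.* By Taylor's theorem, it suffices to bound both $\mathrm d\Phi(\bar p)[\Delta]$ and $\mathrm d^2\Phi(\bar p)[\Delta,\Delta]$ above by $\iota$. Write $\Delta=\Delta_\parallel+\Delta_\perp$, with $\Delta_\parallel\in\mathcal V$ and $\Delta_\perp\perp\mathcal V$.

For any $p'\in\mathcal V$, the function $f_*\cos p'$ is an odd function of $(Q,Q')$. Its part of degree at most $2D$ therefore lies in $\mathcal V$. So $\mathrm d\Phi[\Delta_\perp]$ vanishes identically on $\mathcal V$, and $\mathrm d^2\Phi(\bar p)[\Delta_\parallel,\Delta_\perp]=0$. We may treat the two components separately.

**Step 1. Directions in the plane.** The $\lambda$-component of $\Delta_\parallel$ vanishes unless $\lambda$ is an endpoint of its interval, in which case it points outward. In case (b), the same is true of the $\mu$-component.

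At both endpoints, every factor in the table has outward derivative at most $\iota$ and second derivative at most $\iota$. Furthermore, $G_1'$, $F_2'$, $G_3'$ and $G_4'$ are $\iota$ at both endpoints, so $\partial_\lambda\partial_\mu\Phi=\iota$ at all four corners. This proves both bounds for $\Delta_\parallel$ in case (b).

In case (a), the $\mu$-component can have either sign. There, however, $\partial_\mu\Phi=\beta_2F_2=\iota$ and $\partial_\lambda\partial_\mu\Phi=\beta_2F_2'=\iota$, so both bounds hold again.

**Step 2. Structure of the transversal Hessian.** Let $\Psi=f_*\sin\bar p$, and let $\Delta_I$ denote the Fourier coefficients of $\Delta_\perp$. Then

$$-\mathrm d^2\Phi(\bar p)[\Delta_\perp,\Delta_\perp]=\mathbb E[\Psi\Delta_\perp^2]=\sum_{|I|,|J|\le2D}\Delta_I\Delta_J\,\hat\Psi(I\triangle J).\tag{11}$$

The diagonal coefficient is $\hat\Psi(\emptyset)=\Phi(\bar p)$. Since $\Psi$ is an even function of the block products, an off-diagonal term is nonzero only if $I$ and $J$ partition a union of two blocks into two sets of size $2D$. Its coefficient is then one of

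$$\psi_{11}=\mathbb E[\Psi\xi_1\xi_2],\qquad \psi_{22}=\mathbb E[\Psi\xi'_1\xi'_2],\qquad \psi_{12}=\mathbb E[\Psi\xi_1\xi'_1].$$

If $I$ is not a block, it meets both of these blocks. It then has at most one partner $J$, which is not a block either. If $I$ is a block, then so is $J$.

Because $\Delta_\perp\perp\mathcal V$, the coefficients $\Delta_I$ sum to zero over the blocks of $u$, and also over the blocks of $z$. The total contribution of the blocks to (11) is therefore

$$(\Phi-\psi_{11})\sum_{I\text{ block of }u}\Delta_I^2+(\Phi-\psi_{22})\sum_{I\text{ block of }z}\Delta_I^2.$$

So it remains to prove that $|\psi_{11}|$, $|\psi_{22}|$ and $|\psi_{12}|$ are at most $\Phi+\iota$.

**Step 3. Bounds on $\psi_{11}$ and $\psi_{22}$.** From $\mathbb E[\xi_1\xi_2\mid Q]=(Q^2-m)/(m(m-1))$, we get

$$\psi_{11}=\sum_i\beta_i\tilde F_iG_i,\qquad \tilde F=-\frac{F''+mF}{m(m-1)}.$$

For $F=\sin r\lambda$ or $F=\cos r\lambda$, this gives $|\tilde F|\le F$. For $F=\cos^mt$, it gives $|\tilde F|=\sin^2t\cos^{m-2}t$. This is at most $F$ if $|\tan t|\le1$, and is $\iota$ otherwise. Hence $|\psi_{11}|\le\Phi+\iota$. The same computation with the $G_i$ bounds $\psi_{22}$.

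**Step 4. Bound on $\psi_{12}$.** We have

$$\psi_{12}=-\frac1{mm'}\sum_i\beta_iF_i'G_i'.$$

In case (a), this is $\iota$ by Step 1. In case (b), we bound the absolute values of the terms in turn.

- The terms $i=1,2$ total at most $C\beta_1/\sqrt m\le\Phi/2$.
- The term $i=3$ is at most $r\beta_2\cos\mu\sin^m\mu$. Either $\lambda_D-\lambda\le1/m$ and $F_2\ge1/3$, or else $\beta_3F_3\ge\beta_2$. In both cases $\Phi_2+\Phi_3\ge\frac13\beta_2\sin^{m'}\mu$. So this term is at most $(\Phi_2+\Phi_3)/2$ when $\cot\mu\le1/(6r)$, and it is $\iota$ otherwise.
- The term $i=4$ is at most $\tan\lambda\cot\mu\cdot\Phi_4\le\Phi_4/2$ when $\cot\mu\le1/2$, and it is $\iota$ otherwise.

Adding these bounds gives $|\psi_{12}|\le\Phi+\iota$. ∎

### C.4 Climbing the staircase

Put $\eta_n=\eta A_n$, and let $n'$ be the first $n$ with $\sum_{j<n}\eta_j\ge T$. Set $\mathcal C_n=\mathcal R_0$ until the first time the projection of $p_n$ on $\mathcal R_0$ has $\lambda>\lambda_D/2$. From that time on, set $\mathcal C_n=\mathcal R$. Let $\bar p_n$ be the projection of $p_n$ on $\mathcal C_n$, and let $s_n=\|p_n-\bar p_n\|_K$.

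We prove by induction that, for $n\le n'$,

$$\alpha/2\le A_n\le10\alpha T,\qquad s_n\le T^{-2}.\tag{12}$$

This holds at $n=0$, where $p_0=0$ and $A_0=\alpha$. Assume it holds up to some step $n<n'$. Then $n+1\le3T/(\alpha\eta)<n_*$, and (8) becomes

$$p_{j+1}=p_j+\eta_j\big(\nabla\Phi(p_j)+O(T^{-6})\big),\qquad j\le n.$$

By smoothness of $\Phi$,

$$\Phi(p_{j+1})\ge\Phi(p_j)+\eta_j\|\nabla\Phi(p_j)\|_K^2-C\eta_jT^{-6}.\tag{13}$$

Thus $\Phi$ decreases by at most $CT^{-5}$ over any stretch of these steps.

Since $\Phi(p_0)=0$, we have $-CT^{-5}\le\Phi(p_j)\le2$. By (9), each step changes $A$ by $\alpha^2\eta(\Phi(p_j)+O(T^{-6}))$. Summing over at most $3T/(\alpha\eta)$ steps gives the first part of (12) at step $n+1$.

At the time when $\mathcal C_j$ switches, $\Phi(p_j)\ge\beta_1/\sqrt2-CT^{-2}$. From then on, $\Phi(\bar p_j)\ge\beta_1/2$. So Lemma 10 applies at every step $j\le n$. Since $\mathcal C_j\subseteq\mathcal C_{j+1}$, it gives

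$$s_{j+1}^2\le\|p_{j+1}-\bar p_j\|_K^2\le s_j^2+C\eta_j\big(s_j^3+T^{-6}\big).$$

Summing over $j$ yields $s_{n+1}^2\le CT^{-5}\le T^{-4}$. This completes the induction.

Now sum (13) over $j<n'$. Some $n_1<n'$ must satisfy $\|\nabla\Phi(p_{n_1})\|_K\le2/\sqrt T$. Let $H=\sqrt{m'}\,d^D$, which bounds both $\|Q\|_K$ and $\|Q'\|_K$. At $\bar p_{n_1}$, both partial derivatives of $\Phi$ are then at most $\gamma=3H/\sqrt T$ in absolute value. For large $C_0$, we have $\gamma\le\beta_1/(4m)$.

Before the switch, $\partial_\lambda\Phi(\bar p_n)=\beta_1r\cos r\lambda\ge\beta_1>\gamma$. So the switch has occurred by step $n_1$, and Lemma 9 applies. With $p^*=\frac\pi2Q'$ and $C_0$ large, we conclude that

$$\|p_{n_1}-p^*\|_K\le T^{-2}+8H\gamma/\beta_1\le\varepsilon/d.\tag{14}$$

### C.5 Growth of the output weight

Let $\Delta_n=p_n-p^*$. Since $\sin p^*=\chi$ and $\cos p^*=0$,

$$\sin p_n=\chi\cos\Delta_n,\qquad \cos p_n=-\chi\sin\Delta_n .$$

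We prove by induction that, for $n_1\le n\le n_*$,

$$\|\Delta_n\|_\infty\le\varepsilon,\qquad \alpha/2\le A_n\le1-\varepsilon.\tag{15}$$

This holds at $n_1$ by (12) and (14). Under (15), the $K$-inner product of $\Delta_n$ with the main term in (8) is

$$-\mathbb E\big[(\chi f_*-\omega A_n\cos\Delta_n)\,\Delta_n\sin\Delta_n\big]\le0.$$

Indeed, $\chi f_*\ge(1-\varepsilon)\omega$ in both models. Hence $\|\Delta_{n+1}\|_K^2\le\|\Delta_n\|_K^2+C\eta^2$. The total increase is at most $C\eta^2n_*\le C\alpha\log(1/\varepsilon)$. Together with (14), this preserves the first part of (15).

Since $\mathbb E[\chi f_*]=\mathbb E\,\omega=1$, equation (9) becomes

$$A_{n+1}=A_n+\alpha^2\eta\,(1-A_n+\vartheta_n),\qquad |\vartheta_n|\le2\varepsilon^2 .$$

So $A_n$ increases, and

$$\big|1-A_n-(1-A_{n_1})(1-\alpha^2\eta)^{n-n_1}\big|\le2\varepsilon^2 .$$

Both $A_{n_1}$ and $\alpha^2\eta n_1$ are $O(T^{-6})$. By the choice of $n_*$, the geometric term is at least $1.9\varepsilon$ for all $n\le n_*$, and at most $2.1\varepsilon$ at $n=n_*$. This preserves the second part of (15) and gives $1-A_{n_*}\le3\varepsilon$.

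The final network is $\hat f=A_{n_*}\chi\cos\Delta_{n_*}$. Therefore $\|\hat f-\chi\|_\infty\le4\varepsilon$, and $\|\hat f-\chi\|_2^2\le16\varepsilon^2\le\varepsilon$. ∎
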